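# Limits of the Geometric Median in Robust Federated Learning with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric median is a standard defense against Byzantine machines, and it underlies the clustering stage of the heterogeneous Federated Learning algorithm of Ghosh, Hong, Yin and Ramchandran. We determine its worst-case behavior. Suppose that $m$ machines, a small fraction $\alpha$ of them Byzantine, each average $n\ge\log d$ points from a distribution on $\mathbb R^d$ with covariance at most the identity. The worst-case error of the geometric median of their reports has order
$$\sqrt{\frac{\log d}{n}}+\sqrt{\frac{d}{nm}}+\alpha\sqrt{\frac dn},$$
whereas the classical bound is $\sqrt{d/n}$. As a by-product, the best-tuned geometric median-of-means estimator on $N$ points has error $\sqrt{d/N}+(d\log d)^{1/4}\sqrt{t/N}$ at confidence $1-e^{-t}$, up to a factor $\sqrt{\log\log d}$. We then show that the trimming step of Ghosh et al., which their experiments suggested might be redundant, is essential. With trimming and no Byzantine machines, constant separation between clusters suffices. Without trimming, separation of order $\sqrt d$ is needed from a 99% correct initialization. From a perfect initialization, the sharp threshold for sub-Gaussian noise is $4\sqrt{\log d}$.

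## 1 Introduction

In Federated Learning, a center combines estimates computed on users' devices. Some devices may be Byzantine and report arbitrary values. The honest ones may fall into several clusters with different data distributions. The center must then identify the clusters and aggregate robustly within each.

Ghosh, Hong, Yin and Ramchandran [1] address this problem with a modular algorithm. Its clustering stage, Trimmed $K$-means, computes the geometric median of each bucket, discards the points far from it, and averages the rest. They prove guarantees for sub-Gaussian noise and a Byzantine fraction of order $1/\sqrt d$. They also test $K$-geomedians, which uses the geometric median itself as the center. The two methods perform alike in their experiments, and they suggest that trimming may be redundant.

To decide this, one must know how far the geometric median can be from the mean. The classical bound is $\sqrt d$ standard deviations, and Byzantine machines can force $\alpha\sqrt d$. These facts leave a wide gap for small $\alpha$, which is the regime of [1]. We close the gap when each machine holds at least $\log d$ points, and we find the separation that each clustering algorithm requires.

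### 1.1 Our contributions

First, we bound the error of the geometric median using only second moments. With one point per machine, its worst-case bias is of order $d^{1/6}$ standard deviations. Averaging $\log d$ points per machine reduces this to $\sqrt{\log d}$ standard deviations, although so few points give no useful Gaussian approximation. No amount of further averaging improves this factor in the worst case.

Second, we find the worst-case rate of geometric median-of-means, up to a factor $\sqrt{\log\log d}$. It is polynomially better than the standard guarantee. At high confidence it is polynomially worse than the sub-Gaussian rate, for every choice of the number of blocks.

Third, we determine the separation needed for two balanced clusters when $m\gg d$. In the table, $\varepsilon$ is the fraction of wrong initial labels, and the noise has unit scale. Each dimension-dependent term has matching upper and lower bounds.

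| Method | Sub-Gaussian noise | Bounded covariance |
|---|---|---|
| Trimmed $K$-means | $1+\alpha\sqrt d$ | $1+\alpha\sqrt d$ |
| $K$-geomedians | $\sqrt{\log d}+(\alpha+\varepsilon)\sqrt d$ | $d^{1/6}+(\alpha+\varepsilon)\sqrt d$ |
| Exact $K$-median optimum ($\alpha=0$) | $d^{1/4}$ | $d^{1/4}$ |

### 1.2 Related work

**The geometric median:** Minsker [2] and Hsu and Sabato [3] prove the rate $\sqrt{t\operatorname{tr}\Sigma/N}$ for geometric median-of-means and related estimators. The optimal, sub-Gaussian rate is $\sqrt{\operatorname{tr}\Sigma/N}+\sqrt{t\|\Sigma\|/N}$, attained by a different estimator [4]. The closest work to ours is by Minsker and Strawn [5]. They relate the bias of the geometric median to small-ball probabilities, and obtain dimension-free bias and improved median-of-means bounds for certain classes of distributions. We use the same connection but assume no regularity. Our lower bound shows that dimension-free bias is then impossible.

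**Byzantine-robustness:** Geometric median aggregation is analyzed in [6], and lower bounds for all algorithms are given in [7]. The loss of $\alpha\sqrt d$ under contamination is known [8]. We include it to make our rates complete.

**Clustering and mixture models:** Lu and Zhou [9] analyze Lloyd's algorithm, and our Theorem 4 adapts the approach of [1, 9]. Jana, Yang and Kulkarni [10] obtain optimal misclustering rates with coordinatewise medians at separation of order $\sqrt d$. Lederman et al. [11] show that Lloyd's algorithm can stall in high dimension. Our examples are of a different kind, since they persist with arbitrarily many points and Trimmed $K$-means solves those without Byzantine machines, given a good enough initialization.

## 2 Problem setup

There are $m$ machines, and machine $i$ reports a vector $y_i$. A fixed, unknown set of $\alpha m$ machines is Byzantine. Their reports may depend on all the data. The honest reports are independent.

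A geometric median of a set of reports is a minimizer of $z\mapsto\sum_i\|y_i-z\|$. Our results hold for every choice of minimizer. We write $\|\cdot\|$ for the Euclidean and operator norms, $x_+=\max(x,0)$, and $\Phi$ for the standard normal distribution function. The letter $u$ always denotes a unit vector. The positive constants $c,C,C_1$ may change between occurrences. They are universal in Section 4. In Section 5 they may depend on the number of clusters and on the trimming constant.

## 3 Two clustering algorithms based on the geometric median

Both algorithms are from [1]. We scale the noise in the reports to have unit size. Starting from initial labels in $\{1,\dots,K\}$, iteration $s=1,2,\dots$ proceeds as follows.

1. Form $K$ buckets from the current labels, and compute a geometric median of each.
2. Compute a center $c_g$ for each bucket.
   - **$K$-geomedians** takes the geometric median.
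   - **Trimmed $K$-means** takes the mean of the bucket's points within distance $\tau\sqrt d$ of the geometric median, for a constant $\tau\ge16$.
3. Give each report the label of a nearest center.

We write $A_s$ for the fraction of honest machines that are mislabeled after iteration $s$.

## 4 Main results

We begin with a single cluster. All proofs are in the Appendix.

**Assumption 1.** Each honest machine reports the average of $n$ independent points from a distribution with mean $\theta$ and covariance $\Sigma$, where $\|\Sigma\|\le\sigma^2$, $\operatorname{tr}\Sigma\le\sigma^2d$ and $d\ge1$.

These averages are the local empirical risk minimizers for the squared loss. In our upper bounds, $d$ may be the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|$ rather than the dimension. Let $\hat\theta$ be a geometric median of all $m$ reports, and put
$$\rho_n(d)=\min\left\{d^{1/6},\ d^{1/(2n)}\sqrt{\log(ed)}\right\}.$$

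**Theorem 1.** *Suppose Assumption 1 holds, $\alpha\le c$ and $1\le t\le cm$. With probability at least $1-e^{-t}$,*
$$\|\hat\theta-\theta\|\le\frac{C\sigma}{\sqrt n}\left(\rho_n(d)+\sqrt{\frac dm}+\Big(\alpha+\frac tm\Big)\sqrt d\right).$$

**Remark 1.** For $n\ge\log d$ we have $\rho_n(d)\le\sqrt{e\log(ed)}$. This does not come from lighter tails, since Chebyshev's inequality is tight up to a constant for averages of any size. Rather, an outlying report pulls strongly on the median only if it is small in the orthogonal directions. For a sum of independent vectors, such reports are outnumbered by reports that are small in every direction.

### 4.1 Optimality

Let $r_n(d)$ be the positive solution of $100\,r(1+r^2/n)^n=\sqrt d$.

**Theorem 2.** *Let $d$ be a sufficiently large integer. For all $n$, $m$ and $\alpha<1/2$, there are a distribution on $\mathbb R^d$ satisfying Assumption 1 and a Byzantine strategy such that, with probability at least $3/4$,*
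$$\|\hat\theta-\theta\|\ge\frac{c\sigma}{\sqrt n}\left(r_n(d)+\sqrt{\frac dm}+\alpha\sqrt d\right).$$

We have $r_1(d)\asymp d^{1/6}$. Since $(1+r^2/n)^n\le e^{r^2}$, we also have $r_n(d)\ge\frac12\sqrt{\log d}$ for all $n$ when $d$ is large. Thus, at constant confidence, Theorem 1 is sharp for $n=1$ and for every $n\ge\log d$. For other fixed $n$, the exponent of $d$ in the bias lies between $1/(4n+2)$ and $\min\{1/6,1/(2n)\}$.

*Comparison with pooling the data:* Let $\alpha=0$ and $n\ge\log d$. The geometric median matches the pooled error $\sigma\sqrt{d/(nm)}$ on all these distributions exactly when $m=O(d/\log d)$.

### 4.2 Geometric median-of-means

Now split $N$ uncorrupted points into $m$ blocks of equal size, discarding any remainder. Let $\hat\theta$ be the geometric median of the block means.

**Theorem 3.** *Let $t\ge1$, and let the covariance be as in Assumption 1.*

*(i) If $N\ge Ct\sqrt{d\log(ed)}$ and $m=\lceil C_1t\sqrt{d/\log(ed)}\rceil$, then with probability at least $1-e^{-t}$,*
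$$\|\hat\theta-\theta\|\le C\sigma\left(\sqrt{\frac dN}+\big(d\log(ed)\big)^{1/4}\sqrt{\frac tN}\right).$$

*(ii) For every sufficiently large integer $d$ and every factorization $N=mn$, there is a distribution on $\mathbb R^d$ for which, with probability greater than $e^{-t}$,*
$$\|\hat\theta-\theta\|\ge c\sigma\left(\sqrt{\frac dN}+\frac{(d\log d)^{1/4}}{\sqrt{\log\log d}}\sqrt{\frac tN}\right).$$

**Remark 2.** The estimator therefore attains the sub-Gaussian rate for $t\le\sqrt{d/\log d}$. This range cannot be enlarged by more than a factor of order $\log\log d$.

## 5 Robust clustering

Let the honest machines form $K$ clusters of size $M=(1-\alpha)m/K$. A machine in cluster $g$ reports $y_i=\theta_g+\xi_i\in\mathbb R^d$. The noise has mean zero, and its law may depend on the cluster. We use one of two assumptions, of which the second is stronger.

**Assumption 2.** $\operatorname{Cov}(\xi_i)\preceq I$. In this case put $p(x)=x^{-2}$.

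**Assumption 3.** $\mathbb Ee^{\langle v,\xi_i\rangle}\le e^{\|v\|^2/2}$ for all $v$. In this case put $p(x)=e^{-x^2/2}$.

In both cases $\mathbb P\{\langle\xi_i,u\rangle\ge x\}\le p(x)$ for $x>0$. Let $\Delta$ and $D$ be the smallest and largest distances between the $\theta_g$. In the upper bounds, the initial labels may depend on the data and are wrong for at most a fraction $\varepsilon$ of the honest machines.

We fix $K$ and let $d\to\infty$ and $m/d\to\infty$. "With high probability" means with probability tending to one. For $R\le\Delta/4$, we call iteration $s$ *$R$-accurate* if
$$\max_g\|c_g-\theta_g\|\le R\qquad\text{and}\qquad A_s\le Kp(\Delta/2-R)+o(1).$$

### 5.1 Guarantees for $K$ clusters

**Theorem 4.** *Suppose Assumption 2 holds, $\alpha\le c$ and $\varepsilon\le c\Delta/D$. Let $R=C(1+\alpha\sqrt d)$. If $\Delta\ge8R$, then with high probability every iteration $s\ge2$ of Trimmed $K$-means is $R$-accurate.*

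This also weakens the sub-Gaussian assumption, a direction proposed in [1].

**Theorem 5.** *Suppose $\alpha+\varepsilon\le c$, and choose $R$ in one of the following ways:*

- *under Assumption 2, $R=C\big(d^{1/6}+(\alpha+\varepsilon)\sqrt d\big)$;*
- *under Assumption 3, $R=C\big(\sqrt{\log d}+(\alpha+\varepsilon)\sqrt d\big)$;*
- *under Assumption 3 with $\alpha=\varepsilon=0$, $R=(1+\eta)\sqrt{\log d}$ for any fixed $\eta\in(0,1]$.*

*If $\Delta\ge4R$, then with high probability every iteration of $K$-geomedians is $R$-accurate.*

### 5.2 Lower bounds for $2$ clusters

Every term in Theorem 5 is necessary, and so is the constant $4$ in its last case. Gaussian noise may have singular covariance below.

**Theorem 6.** *Let $K=2$ and $\Delta\to\infty$. In each of the following cases there is an instance with separation $\Delta$ on which, with high probability, $K$-geomedians has $A_s\ge1/5$ for all $s\ge2$. This remains true if the two output labels are exchanged.*

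*(a) The noise is Gaussian and satisfies Assumption 3, $\alpha=0$, the initial labels are flipped independently with probability $\varepsilon\le0.4$, and $\Delta=o(\varepsilon\sqrt d)$.*

*(b) Assumption 3 holds, $\alpha=\varepsilon=0$, and $\Delta\le(4-\eta)\sqrt{\log d}$ for a fixed $\eta>0$.*

*(c) Assumption 2 holds, $\alpha=\varepsilon=0$, and $\Delta=o(d^{1/6})$. Each report can be taken to be an average of $n$ i.i.d. points, for any prescribed $n$.*

*(d) Assumption 3 holds, $\varepsilon=0$, $\alpha\le1/4$, and $\Delta=o(\alpha\sqrt d)$.*

*The conclusion in case (d) also holds for Trimmed $K$-means, whenever $\Delta<\alpha\sqrt d$.*

**Remark 3.** At constant separation, the tolerance $\alpha\asymp1/\sqrt d$ obtained in [1] is therefore the best possible for their algorithm.

**Remark 4.** Cases (a) and (c) use heterogeneity: the noise is one-dimensional in one cluster and high-dimensional in the other. A few points from the first cluster then capture the median of the second. This explains why averaging removes the term $d^{1/6}$ from Theorem 1 but not from Theorem 5. The synthetic experiments of [1] use the same noise law in all clusters.

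### 5.3 Exact minimization

$K$-geomedians is a descent method for the objective $\sum_i\min_g\|y_i-c_g\|$. One might try to repair it by restarting many times and keeping the best objective value. Even the global optimum needs polynomial separation.

**Theorem 7.** *Let $\alpha=0$ and $R=Cd^{1/4}$. Under Assumption 2, if $\Delta\ge4R$, then with high probability every global minimizer is $R$-accurate after relabeling. Conversely, let $\Delta\to\infty$ with $\Delta=o(d^{1/4})$. For the Gaussian clusters of Theorem 6(a), with high probability every global minimizer mislabels at least a fraction $1/20$ of the machines.*

## 6 Conclusion and future work

Within one cluster, the geometric median of local averages is much more accurate than its classical analysis indicates. Across heterogeneous clusters it is not a safe replacement for the trimmed mean. We have not determined the exponent of the bias for fixed $n\ge2$, and Theorem 3 leaves a gap of $\sqrt{\log\log d}$. The dependence of the clustering thresholds on a growing $K$ is also open.

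## References

[1] A. Ghosh, J. Hong, D. Yin and K. Ramchandran. Robust federated learning in a heterogeneous environment. arXiv:1906.06629, 2019.

[2] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.

[3] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[4] G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*, 2019.

[5] S. Minsker and N. Strawn. The geometric median and applications to robust mean estimation. arXiv:2307.03111, 2023.

[6] Y. Chen, L. Su and J. Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. *POMACS*, 2017.

[7] D. Yin, Y. Chen, K. Ramchandran and P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*, 2018.

[8] K. Lai, A. Rao and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

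[9] Y. Lu and H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

[10] S. Jana, K. Yang and S. Kulkarni. Adversarially robust clustering with optimality guarantees. arXiv:2306.09977, 2023.

[11] R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

[12] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

# Appendix

We take $\sigma=1$ throughout. In Appendices A and B we multiply the reports by $\sqrt n$, so their covariance is at most $I$. Standard tools are stated in Appendix E.

## A Theoretical guarantees for the geometric median

### A.1 A bound on slopes

For $r>0$ define two functions with values in $[0,1]$:
$$w(y)=\frac{r}{r+\|y\|},\qquad f_u(y)=\frac{(\langle y,u\rangle-r)_+}{r+\|y\|}.$$
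Let $\eta\in(0,1]$ and $R=(1+\eta)r$. The *slope* $h_u(y)\in[-1,1]$ is the left derivative of $x\mapsto\|xu-y\|$ at $x=R$.

If a geometric median has norm at least $R$ and direction $u$, convexity gives $\sum_ih_u(y_i)\le0$. To show that the median has norm less than $R$, it thus suffices to show that this sum is positive for every $u$. Comparing with the derivative at $x=0$ also gives
$$h_u(y)\ge-\langle y,u\rangle/\|y\|\qquad(y\ne0).\tag{1}$$

**Lemma 1.** *For all $y$ and $u$, we have $h_u(y)\ge\frac\eta4w(y)-\frac7\eta f_u(y)$.*

*Proof.* If $\langle y,u\rangle\le r+\eta r/2$, then $h_u(y)\ge\frac{\eta r/2}{R+\|y\|}\ge\frac\eta4w(y)$. Otherwise $\|y\|\ge(r+\|y\|)/2$ and $\langle y,u\rangle\le\frac3\eta(\langle y,u\rangle-r)$, so (1) gives $h_u(y)\ge-\frac6\eta f_u(y)$. In this case we also have $\frac\eta4w(y)\le f_u(y)$. ∎

For at most $m$ independent vectors $\xi_i$, let $Z=\sup_u\sum_if_u(\xi_i)$. We have $f_u(\xi_i)=(\langle v_i,u\rangle-w(\xi_i))_+$, where $v_i=\xi_i/(r+\|\xi_i\|)$ has norm at most one. By Lemma 6(i) and (ii), with probability at least $1-e^{-t}$,
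$$Z\le2\sup_u\sum_i\mathbb Ef_u(\xi_i)+4\sqrt m+t.\tag{2}$$

### A.2 The effect of averaging

The following lemma is the main step.

**Lemma 2.** *Let $Y=U_1+\dots+U_n$ have i.i.d. centered summands, with $\operatorname{Cov}(Y)\preceq I$ and $\mathbb E\|Y\|^2\le d$. If $r\ge40\rho_n(d)$, then for all $u$,*
$$\mathbb Ef_u(Y)\le\frac{44\rho_n(d)}{r}\,\mathbb Ew(Y).$$

*Proof.* The inequalities of Chebyshev and Jensen give
$$\mathbb Ef_u(Y)\le r^{-2},\qquad\mathbb Ew(Y)\ge\frac r{r+\sqrt d}.$$
These suffice if $r>\sqrt d$, or if $\rho_n(d)=d^{1/6}$. So assume $r\le\sqrt d$ and $\rho:=\rho_n(d)=d^{1/(2n)}\sqrt L$, where $L=\log(ed)$.

Put $\kappa=d^{-1/n}/4$, and let $U'$ be a copy of $U_1$ independent of everything else. Let $\lambda$ be the smallest number in $[r,\infty)$ such that
$$H(\lambda):=\mathbb E\exp\left(-\frac{\|U_1-U'\|^2}{2\lambda^2}\right)\ge\kappa.$$
Since $H$ is continuous and tends to one, either $\lambda=r$ or $H(\lambda)=\kappa$. Define
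$$\omega(y)=\frac\lambda{\lambda+\|y\|},\qquad Q=\sup_z\mathbb E\,\omega(Y-z).$$
Jensen's inequality gives $Q\ge1/(2\sqrt d)\ge e^{-L}$.

*Step 1: removing one summand.* We have $\omega(x+y)\ge\omega(x)\omega(y)$ and $\omega(x)\ge\frac12e^{-\|x\|^2/(2\lambda^2)}$. Hence, for every $z$,
$$Q\ge\mathbb E\,\omega(Y-U'-z)\ge\mathbb E\,\omega(Y-U_1-z)\;\mathbb E\,\omega(U_1-U')\ge\frac\kappa2\,\mathbb E\,\omega(Y-U_1-z).$$
Since $z$ is arbitrary and the summands are i.i.d., it follows that
$$\mathbb E[\omega(Y-z)\mid U_j]\le2Q/\kappa\qquad\text{for all }z\text{ and }j.\tag{3}$$

*Step 2: a weighted first moment.* Put $\beta=(\kappa L)^{-1/2}$, so that $\beta L=1/(\kappa\beta)=2\rho$. Let $s_j=\langle U_j,u\rangle$ and $T=\sum_j\min(s_j,\beta)$. We have $\mathbb Es_j=0$ and $\mathbb Es_j^2\le1/n$. Using $e^x\le1+x+x^2$ for $x\le1$, we obtain $\mathbb Ee^{T/\beta}\le e^{1/\beta^2}\le e^L$. Thus
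$$\mathbb E(T-2\beta L)_+\le\beta\,\mathbb Ee^{T/\beta-2L}\le\beta Q.$$
Also,
$$\langle Y,u\rangle_+\le2\beta L+(T-2\beta L)_++\sum_js_j^2/\beta.$$
Multiply by $\omega(Y-z)\le1$ and take expectations, using (3) for the last sum. For all $z$ and $u$ this gives
$$\mathbb E\big[\omega(Y-z)\langle Y,u\rangle_+\big]\le\Big(2\beta L+\beta+\frac2{\kappa\beta}\Big)Q\le10\rho Q.\tag{4}$$

*Step 3: the origin nearly attains $Q$.* If $\|z\|\le\lambda$, then $\omega(Y-z)\le2\omega(Y)$. If $\|z\|>\lambda$, take $u=z/\|z\|$. On the event $\langle Y,u\rangle\le\|z\|/2$ we have $\omega(Y-z)\le\omega(Y)$. Applying (4) to the complement gives
$$\mathbb E\,\omega(Y-z)\le\mathbb E\,\omega(Y)+20\rho Q/\lambda\le\mathbb E\,\omega(Y)+Q/2.$$
Together the two cases imply $Q\le2\,\mathbb E\,\omega(Y)$. Then (4) with $z=0$ yields
$$\mathbb E\frac{\langle Y,u\rangle_+}{\lambda+\|Y\|}\le20\rho\,\mathbb E\frac1{\lambda+\|Y\|}\le\frac{20\rho}r\,\mathbb Ew(Y).\tag{5}$$
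If $\lambda=r$, the proof is complete.

*Step 4: a small-ball bound.* Otherwise $H(\lambda)=\kappa$. We use characteristic functions, as in Esseen's classical method. Let $G$ be a standard Gaussian vector, and put $\psi(g)=|\mathbb Ee^{\mathrm i\langle g,U_1\rangle/\lambda}|$. This function is $1/(\lambda\sqrt n)$-Lipschitz, and $\mathbb E\psi(G)^2=H(\lambda)=\kappa$.

With $a=d^{-1/(2n)}$, we therefore have $\mathbb E\psi(G)\le a/2$ and $a\lambda\ge1$. The inequality $x\le ae^{x/a-1}$ and Lemma 6(iii) give
$$\mathbb Ee^{-\|Y\|^2/(2\lambda^2)}\le\mathbb E\psi(G)^n\le a^n\exp\left(-n+\frac n2+\frac n{2a^2\lambda^2}\right)\le\frac1{\sqrt d}.$$
Hence $\mathbb P\{\|Y\|\le\lambda\}\le2/\sqrt d\le\frac4r\mathbb Ew(Y)$. On this event use $f_u\le1$. On its complement, $f_u(Y)\le2\langle Y,u\rangle_+/(\lambda+\|Y\|)$, and (5) applies. Adding the two contributions proves the lemma. ∎

### A.3 Proofs of Theorems 1 and 3(i)

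Assume $\theta=0$, take $\eta=1$, and let
$$r=C_1\left(\rho_n(d)+\sqrt d\,\big(m^{-1/2}+\alpha+t/m\big)\right).$$
Let $W$ be the sum of $w(y_i)$ over the honest machines. Then $\mathbb EW\ge\frac m4\min\{1,r/\sqrt d\}$. By taking $C_1$ large and $c$ small, we can make $\mathbb EW$ exceed any fixed multiple of $\sqrt m+\alpha m+t$.

Chernoff's bound gives $W\ge\mathbb EW/2$, except with probability $e^{-\mathbb EW/8}\le e^{-2t}$. By (2) and Lemma 2, $Z\le(88/C_1)\mathbb EW+4\sqrt m+2t$, except with probability $e^{-2t}$. On both events, Lemma 1 gives
$$\sum_{i=1}^mh_u(y_i)\ge W/4-7Z-\alpha m>0\qquad\text{for all }u.$$
So the median has norm less than $2r$. Since $2e^{-2t}\le e^{-t}$, this proves Theorem 1.

In Theorem 3(i), suitable constants ensure $t\le cm$ and $n=\lfloor N/m\rfloor\ge\log(ed)$. Theorem 1 then bounds the error by
$$\frac C{\sqrt N}\left(\sqrt{m\log(ed)}+\sqrt d+t\sqrt{d/m}\right).$$
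Substituting $m$ finishes the proof. ∎

## B Lower bounds for the geometric median

Let $\zeta\sim\mathcal N(0,I-e_1e_1^\top)$, so that $\mathbb E\|\zeta\|^{-1}\le(d-3)^{-1/2}$. We call the line $\mathbb Re_1$ the *axis*. The *pull* of a point $y\ne z$ on $z$ is the unit vector $(y-z)/\|y-z\|$. A point equal to $z$ has pull zero. By Lemma 7, $z$ is the geometric median if its multiplicity exceeds the norm of the total pull $V$.

In this section $z$ lies on the axis, and the components of the pulls orthogonal to the axis are independent and symmetric. If each first coordinate has expected absolute value at most $b$, then
$$\mathbb E\|V\|\le mb+\sqrt m.\tag{6}$$

We also use the standard Gaussian minimax bound. For large $d$ and any estimator based on $m$ samples from $\mathcal N(\theta,I)$, there is a $\theta$ for which the error is at least $\frac12\sqrt{d/m}$ with probability at least $3/4$. Byzantine machines may behave honestly, so this bound is always available. It remains to produce errors of order $r$ when $r\ge\sqrt{d/m}$. In that case $\sqrt m\le mr/\sqrt d$.

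### B.1 Proof of Theorem 2

It suffices to attain the largest of the three terms, up to a constant.

For $r=r_n(d)$, let $q=(1+r^2/n)^{-1}$ and $B\sim\operatorname{Bernoulli}(1-q)$, independent of $\zeta$. Take data points distributed as
$$X=\frac{1-q-B}{\sqrt{q(1-q)}}\,e_1+\frac{B\zeta}{\sqrt{1-q}}.$$
They have mean zero and covariance $I$. Let $J$ be the sum of the $n$ copies of $B$ on a machine, and put $\bar J=n(1-q)=qr^2$. The rescaled report has the law of
$$re_1-\frac J{\sqrt{q\bar J}}\,e_1+\sqrt{J/\bar J}\;\zeta.$$
It equals $re_1$ with probability $q^n=100r/\sqrt d$. The expected number of such reports is at least $100$. By Chebyshev's inequality, there are at least $50mr/\sqrt d$ of them with probability at least $0.96$.

The first coordinate of the pull on $re_1$ has absolute value at most $\sqrt{J/q}/\|\zeta\|$, whose mean is at most $2r/\sqrt d$. By (6), $\mathbb E\|V\|\le3mr/\sqrt d$. Markov's inequality now shows that the median equals $re_1$ with probability at least $0.9$.

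For $r=\alpha\sqrt d/100$, take $X=\zeta$ and place all Byzantine reports at $re_1$. There are $100mr/\sqrt d$ of them, and again $\mathbb E\|V\|\le3mr/\sqrt d$. The same conclusion follows. ∎

### B.2 Proof of Theorem 3(ii)

Put
$$r_0=\tfrac12\sqrt{\log d}\ge3,\qquad m_0=\frac{t\sqrt d}{400\,r_0\log r_0},\qquad r=r_0\sqrt{m_0/m}.$$
The second term of the theorem corresponds to a rescaled error of order $r$, and we may assume $r\ge\sqrt{d/m}$. If $m\ge m_0$, then $r\le r_n(d)$ and Theorem 2 applies. So let $m<m_0$, which gives $r>r_0$.

Choose $q$ with $q^n=d^{-1/2}$. Let $B\sim\operatorname{Bernoulli}(1-q)$, $B'\sim\operatorname{Bernoulli}(1/(nr^2))$ and $\zeta$ be independent, and take
$$X=r\sqrt n\,(B'-\mathbb EB')\,e_1+\frac{B\zeta}{\sqrt{1-q}}.$$
This has mean zero and covariance at most $I$. Let $J,J'$ be the block sums of $B,B'$, and put $\bar J=n(1-q)$. The rescaled block mean has the law of $(rJ'-1/r)e_1+\sqrt{J/\bar J}\,\zeta$. It equals $z=(r-1/r)e_1$ with a probability $\pi$ satisfying
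$$\frac1{2r^2\sqrt d}\le\pi\le\frac1{\sqrt d}.$$

For a binomial variable, $\mathbb E[\bar J/J;\,J\ge1]\le2\bar J\,\mathbb E(J+1)^{-1}\le2$. Also $\mathbb E|J'-1|\le5/4$. Treating $J=0$ separately, the first coordinate of the pull on $z$ has expected absolute value at most
$$\frac1{\sqrt d}+\frac{5\sqrt2\,r}{4\sqrt{d-3}}\le\frac{3r}{\sqrt d}.$$
Condition on the set of blocks whose mean equals $z$. The other blocks remain independent, and (6) holds with $b=4r/\sqrt d$. Thus $\mathbb E\|V\|\le5mr/\sqrt d$ conditionally. The median therefore equals $z$ with conditional probability at least $1/2$, provided that the number of blocks at $z$ is at least
$$j=\min\big\{m,\lceil10mr/\sqrt d\rceil\big\}\le11mr/\sqrt d.$$

Form $j$ disjoint groups of $\lfloor m/j\rfloor$ blocks. Each group contains a block at $z$ with probability at least $\frac14\min\{1,m\pi/j\}\ge1/(88r^3)\ge r^{-8}$. Hence
$$\mathbb P\{\text{the median equals }z\}\ge\tfrac12\exp\big(-88\,mr\log r/\sqrt d\big).$$
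Since $(\log r)/r$ decreases for $r\ge3$,
$$mr\log r=m_0r_0^2\,\frac{\log r}r\le m_0r_0\log r_0=\frac{t\sqrt d}{400}.$$
The probability is therefore at least $\frac12e^{-t/4}>e^{-t}$, and $\|z\|\ge r/2$. ∎

## C Theoretical guarantees for clustering

**Lemma 3.** *Under Assumption 2, the following hold with high probability.*

1. *$S:=\sup_u\sum_{i\text{ honest}}|\langle\xi_i,u\rangle|\le2m$.*
2. *In each cluster, at least $0.9M$ points have $\|\xi_i\|\le4\sqrt d$.*
3. *In each cluster, the empirical and true probabilities of all half-spaces differ uniformly by $o(1)$.*

*Proof.* Lemma 6(i) gives $\mathbb ES\le m+2\sqrt{md}$, and the Efron–Stein inequality gives $\operatorname{Var}S\le md$. Since $m/d\to\infty$, the first claim follows. The second follows from Markov's inequality and the law of large numbers. The third is the Vapnik–Chervonenkis theorem for half-spaces. ∎

We work on this event. Put $D_{gh}=\|\theta_g-\theta_h\|$ and $v_{gh}=(c_g-c_h)/\|c_g-c_h\|$.

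**Lemma 4.** *Suppose $\max_g\|c_g-\theta_g\|\le R\le\Delta/4$. If a point of cluster $h$ is assigned to $g\ne h$, then its noise satisfies*
$$\langle\xi,v_{gh}\rangle\ge D_{gh}/2-R\ge D_{gh}/4.$$
*Consequently the iteration is $R$-accurate.*

*Proof.* Expanding $\|\theta_h+\xi-c_g\|^2\le\|\theta_h+\xi-c_h\|^2$ gives
$$2\langle\xi,c_g-c_h\rangle\ge\|\theta_h-c_g\|^2-\|\theta_h-c_h\|^2\ge(D_{gh}-2R)\|c_g-c_h\|.$$
The bound on $A_s$ follows from part 3 of Lemma 3. ∎

### C.1 Proof of Theorem 4

Suppose at most $M/20$ honest labels are wrong. This holds initially. By Lemma 4 it also holds whenever the preceding centers have error at most $\Delta/4$, because the number of wrong labels is then at most $4K^2S/\Delta$. We may assume $\alpha m\le M/20$.

Bucket $g$ has at most $1.1M$ points. At least $0.85M$ of them, and hence at least three quarters, lie within $4\sqrt d$ of $\theta_g$. Moving a distance $x>12\sqrt d$ from $\theta_g$ increases the average distance to the bucket by at least $\frac34(x-8\sqrt d)-\frac14x>0$. So the geometric median is within $12\sqrt d$ of $\theta_g$.

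Trimming therefore keeps at least $0.85M$ points, and all kept points are within $2\tau\sqrt d$ of $\theta_g$. It follows that
$$0.85M\,\|c_g-\theta_g\|\le S+2\tau\alpha m\sqrt d+\sum D_{gh},$$
where the sum has one term for each point of a cluster $h\ne g$ in bucket $g$.

At the first iteration this sum is at most $\varepsilon mD$, so the error is at most $R+C\varepsilon D\le\Delta/4$. At later iterations Lemma 4 bounds it by $4KS$, so the error is at most $R$. Induction completes the proof. ∎

### C.2 Proof of Theorem 5

Write $R=(1+\eta)r$, with $\eta=1$ in the first two cases. Let $W_g$ be the sum of $w(\xi_i)$ over cluster $g$, and define $Z$ using all honest machines. Lemma 3 and (2), with $t=\sqrt m$, give with high probability
$$W_g\ge0.9M\frac r{r+4\sqrt d},\qquad Z\le2mp(r)+5\sqrt m.$$
For each of the three choices of $R$, the quantity $\eta^2\min\{1,r/\sqrt d\}$ exceeds a sufficiently large multiple of $p(r)+m^{-1/2}+\alpha+\varepsilon$. Therefore
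$$\frac\eta4W_g-\frac{60K}\eta Z-(\alpha+\varepsilon)m>0.\tag{7}$$

We show that the left side of (7) is a lower bound for $\sum h_u(y_i-\theta_g)$ over bucket $g$, for every $u$. At the first iteration this follows from Lemma 1, since adding or removing a point changes the sum by at most one.

Now suppose that the preceding centers have error at most $R$. The points of cluster $g$ that remain in bucket $g$ are handled by Lemma 1. Byzantine points contribute at least $-\alpha m$. Two other kinds of points must be considered.

*A point of cluster $g$ assigned to $h\ne g$.* Lemma 4 gives $\langle\xi,v_{hg}\rangle\ge R$. The term $\frac\eta4w(\xi)$ that we lose is thus at most $f_{v_{hg}}(\xi)$.

*A point $y=\theta_h+\xi$ assigned to $g\ne h$.* Put $v=v_{gh}$. Lemma 4 gives $\langle\xi,v\rangle\ge D_{gh}/4\ge(1+\eta)r$, and hence
$$\frac{D_{gh}}{r+\|\xi\|}\le\frac8\eta f_v(\xi).$$
If $\|\xi\|\le2D_{gh}$, the slope is at least $-1\ge-\frac{24}\eta f_v(\xi)$. Otherwise,
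$$\|y-\theta_g\|\ge\frac{r+\|\xi\|}3,\qquad\langle y-\theta_g,u\rangle\le2D_{gh}+(\langle\xi,u\rangle-r)_+.$$
Then (1) bounds the slope below by $-\frac{48}\eta f_v(\xi)-3f_u(\xi)$.

For each direction, the sum of the corresponding $f$-terms is at most $Z$. This proves the claimed lower bound. By (7) the new centers have error less than $R$, and induction and Lemma 4 finish the proof. ∎

### C.3 Proof of the upper bound in Theorem 7

Let $a=\|a\|u$ with $\|a\|\ge x>0$, and let $\xi_\perp$ be the component of $\xi$ orthogonal to $u$. Then
$$\|\xi-a\|\ge\sqrt{\|\xi_\perp\|^2+x^2}-|\langle\xi,u\rangle|\ge\|\xi\|+\frac{x^2}{2\|\xi\|+x}-2|\langle\xi,u\rangle|.$$
Without the fraction, this bound holds for every $a$.

Suppose some $\theta_h$ is at distance $x$ from its nearest optimal center. Apply these bounds to the $K^2$ vectors $c_g-\theta_k$, and compare the optimal objective with its value at the true centers. This gives
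$$0.9M\frac{x^2}{8\sqrt d+x}\le2K^2S.$$
Thus $x\le Cd^{1/4}=R$. Since $\Delta\ge4R$, distinct true centers have distinct nearest centers, and Lemma 4 applies. ∎

## D Lower bounds for clustering

Put $\delta=\Delta/\sqrt d$. In the examples for $K$-geomedians we have $\Delta\to\infty$, $\delta\to0$ and $\sqrt M=o(M\delta)$. Each honest report is either on the axis or is an *off-axis point* $y_i=x_ie_1+\zeta_i$. For off-axis points, $|x_i|\le2\Delta$ and the $\zeta_i$ are independent copies of $\zeta$. We identify points of the axis with real numbers. All statements about the sample hold with high probability.

**Lemma 5.** *Uniformly over all sets $I'$ of off-axis points and all $\|z\|\le4\Delta$,*
$$\sum_{i\in I'}\frac{y_i-z}{\|y_i-z\|}=\frac1{\sqrt d}\sum_{i\in I'}(x_ie_1-z)+o(M\delta).$$

*Proof.* By Gaussian concentration and Markov's inequality, all but $o(M\delta)$ points satisfy $|\|\zeta_i\|-\sqrt d|\le d^{1/4}$. For these points the denominators are uniformly $(1+o(1))\sqrt d$. By part 1 of Lemma 3, applied to the $\zeta_i$, their contribution through the numerators has norm $O(M/\sqrt d)=o(M\delta)$. ∎

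### D.1 Proof of Theorem 6(a)

Cluster 1 consists of points $x_ie_1$ with $x_i\sim\mathcal N(0,1)$. Cluster 2 consists of points $\Delta e_1+\zeta_i$.

Consider a bucket containing a set $I$ from cluster 1 and a set $I'$ from cluster 2. Suppose that it is an initial bucket, or that $I$ consists of the points on one side of a threshold $a\in[-0.1,0.1]$. Put $h=M\delta/|I|$, which tends to zero.

Let $\Psi$ be $\Phi$ in the first case, and the distribution function of the corresponding truncated normal in the second. It is 1-Lipschitz. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $I$ is uniformly within $o(h)$ of $\Psi$. The average of $|x_i|$ over $I$ is at most $2$. Both statements are uniform in $a$.

Moving from the origin to a point of norm $5$ increases the total distance to $I$ by at least $|I|$. By Lemma 5, it changes the total distance to $I'$ by $O(M\delta)=o(|I|)$. So the median $z=xe_1+v$, where $v\perp e_1$, has norm less than $5$. Its optimality condition and Lemma 5 give
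$$\sum_{i\in I}\frac{z-y_i}{\|z-y_i\|}=|I'|\delta\,e_1+o(M\delta).\tag{8}$$
At most one point equals $z$, and its subgradient is absorbed in the error term.

By Jensen's inequality, $\sum_{i\in I}\|z-y_i\|^{-1}\ge|I|/7$. The orthogonal component of (8) therefore gives $\|v\|=o(h)$. For the first coordinate, use the identity
$$\frac{x-x_i}{\sqrt{(x-x_i)^2+\|v\|^2}}=\mathbb E\operatorname{sign}\big(x+\|v\|T-x_i\big),$$
where $T$ has density $\frac12(1+t^2)^{-3/2}$ and $\mathbb E|T|=1$. Averaging over $I$, we conclude that
$$2\Psi(x)-1=\delta\,|I'|/|I|+o(h).\tag{9}$$

For initial buckets 1 and 2, the right side of (9) equals, respectively,
$$\Big(\frac{\varepsilon^2}{1-\varepsilon}+o(1)\Big)\frac\delta\varepsilon\qquad\text{and}\qquad\big(1-\varepsilon+o(1)\big)\frac\delta\varepsilon.$$
Both centers thus have norm $O(\delta/\varepsilon)$. Since $\varepsilon\le0.4$, their first coordinates differ by at least $c\delta/\varepsilon$. Their bisector meets the axis at
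$$\frac{\|c_2\|^2-\|c_1\|^2}{2\langle c_2-c_1,e_1\rangle}=O(\delta/\varepsilon)=o(1).$$

If the current threshold is $a\in[-0.1,0.1]$, then (9) shows that the next one is $\Gamma(a)+o(1)$, uniformly in $a$ and in the assignment of cluster 2. Here
$$\Gamma(a)=\frac12\left[\Phi^{-1}\Big(\frac{\Phi(a)}2\Big)+\Phi^{-1}\Big(\frac{1+\Phi(a)}2\Big)\right].$$
We have $\Gamma(0)=0$ and $0<\Gamma'(0)=\frac12\exp\big(\Phi^{-1}(3/4)^2/2\big)<0.7$. Hence, for a small fixed $a_0\le0.1$, the threshold stays in $[-a_0,a_0]$ forever. Each bucket then contains at least $0.45M$ points of cluster 1. ∎

### D.2 Proof of Theorem 6(b)

Let $a=\Delta/4+1$ and $q=4\delta$.

- A point of cluster 1 equals $-a$ with probability $9q$ and $a$ with probability $3q$. Otherwise it is off-axis, with first coordinate $6qa/(1-12q)$.
- A point of cluster 2 equals $\Delta-a$ with probability $q$. Otherwise it is off-axis, with first coordinate $\Delta+qa/(1-q)$.

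The means are $0$ and $\Delta e_1$.

*The noise is sub-Gaussian.* Conditionally on the type of a point, its orthogonal component is zero or $\zeta$. So it suffices to check the first coordinate $X$ of the noise. It is centered, with $|X|\le a$ and $\mathbb EX^2\le13qa^2$.

Fix $\kappa>0$ such that $a^2\le(1-2\kappa)\log d$ for large $d$. Then $qa^2e^{a^2/(2-2\kappa)}\to0$. For real $v$, put $x=v^2/2$, and note that $|v|a\le(1-\kappa)x+a^2/(2-2\kappa)$. For large $d$ and all $v$,
$$\mathbb Ee^{vX}\le1+13qa^2x\,e^{|v|a}\le1+\kappa x\,e^{(1-\kappa)x}\le e^x.$$

*The iterations.* The three atoms have multiplicities $(9+o(1))qM$, $(3+o(1))qM$ and $(1+o(1))qM$. By Lemma 5, any set of off-axis points pulls on any of these atoms with norm at most $2M\delta=qM/2$. By Lemma 7, the median of a bucket is therefore the heaviest atom it contains.

The first centers are $-a$ and $\Delta-a$. Their midpoint is $\Delta/4-1<a$, so the atom at $a$ moves to bucket 2. The next centers are $-a$ and $a$. Every point except those at $-a$ now goes to bucket 2, and this is a fixed point. It mislabels a fraction $1/2-o(1)$ of the machines. ∎

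### D.3 Proof of Theorem 6(c) and (d)

For (c), let $q=1/(9\Delta^2)$. A point of cluster 1 is $3\Delta Je_1$, with $J\sim\operatorname{Binomial}(n,q/n)$. Its mean is $\theta_1=e_1/(3\Delta)$, and its variance is at most one. A point of cluster 2 is $\theta_1+\Delta e_1+\zeta$. Both are distributed as averages of $n$ i.i.d. vectors.

The fractions of cluster 1 with $J=0$, $J=1$ and $J\ge2$ are $1-o(1)$, $(1+o(1))q$ and $o(q)$. Since $\Delta=o(d^{1/6})$, the off-axis pulls in Lemma 5 are $O(M\delta)=o(qM)$.

The first center of bucket 1 is $0$, by Lemma 7. That of bucket 2 is within $\Delta/10$ of $\theta_2$, because by Lemma 5 the total pull points inward on the sphere of that radius. All points with $J\ge1$ therefore move to bucket 2. By Lemma 7, the next centers are $0$ and $3\Delta$. All of cluster 2 then moves to bucket 1, and this is a fixed point.

For (d), place cluster 1 at $0$ without noise, and let cluster 2 consist of points $\Delta e_1+\zeta_i$. Place the Byzantine reports at $3\Delta$, with initial label 2. Since $M\delta=o(\alpha m)$, Lemmas 5 and 7 give the centers $0$ and $3\Delta$ at every iteration. All honest points receive label 1.

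For Trimmed $K$-means, use noiseless clusters at $0$ and $\Delta$. Place the Byzantine reports at $\Delta+\sqrt d$, with initial label 2. Nothing is trimmed. The second center is at least $\Delta+\alpha\sqrt d>2\Delta$, so all honest points receive label 1. From then on, the centers are $\Delta/2$ and $\Delta+\sqrt d$. ∎

### D.4 Proof of the lower bound in Theorem 7

Use the clusters of Appendix D.1. With centers $\pm e_1$, cluster 1 costs $(\mathbb E||x|-1|+o(1))M<0.54M$, where $x\sim\mathcal N(0,1)$. Cluster 2 costs at most
$$\sum_i\Big(\|\zeta_i\|+\frac{\Delta^2}{2\|\zeta_i\|}\Big)=\sum_i\|\zeta_i\|+o(M).$$

The distance from $\zeta_i$ to any point of the line $\mathbb Ru$ is at least $\|\zeta_i\|-\langle\zeta_i,u\rangle^2/\|\zeta_i\|$. The standard Gaussian bound $\|\sum_i\zeta_i\zeta_i^\top\|=O(M)$ gives
$$\sup_u\sum_i\frac{\langle\zeta_i,u\rangle^2}{\|\zeta_i\|}\le\frac{O(M)}{\sqrt d}+\sqrt d\,\#\{i:\|\zeta_i\|<\sqrt d/2\}=o(M).$$
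Hence cluster 2 costs at least $\sum_i\|\zeta_i\|-o(M)$ for every pair of centers. At a global optimum, cluster 1 must therefore cost less than $0.55M$.

Uniformly over intervals, one of length $2b$ contains at most a fraction $\mathbb P\{|x|\le b\}+o(1)$ of cluster 1. If one center served 90% of that cluster, those points alone would cost at least
$$\Big(\mathbb E\big[|x|;\ |x|\le\Phi^{-1}(0.95)\big]-o(1)\Big)M>0.58M.$$
So each center serves more than 10% of cluster 1. ∎

## E Technical lemmas

The first lemma collects standard results from [12]: symmetrization with contraction, concentration of self-bounding functions, and Gaussian concentration.

**Lemma 6.** *Let $(v_i,\varphi_i)$ be independent pairs, each consisting of a random vector and a random 1-Lipschitz function with $\varphi_i(0)=0$. Put $Z=\sup_u\sum_i\varphi_i(\langle v_i,u\rangle)$.*

*(i) $\mathbb EZ\le\sup_u\sum_i\mathbb E\varphi_i(\langle v_i,u\rangle)+2\big(\sum_i\mathbb E\|v_i\|^2\big)^{1/2}$.*

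*(ii) If all summands lie in $[0,1]$, then $\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}$. In particular, $\mathbb P\{Z\ge2\mathbb EZ+t\}\le e^{-t}$.*

*(iii) If $G$ is standard Gaussian and $\psi$ is $b$-Lipschitz, then $\mathbb Ee^{s\psi(G)}\le\exp\big(s\,\mathbb E\psi(G)+s^2b^2/2\big)$ for all real $s$.*

The second is the classical optimality condition for the geometric median.

**Lemma 7.** *If $k$ points equal $z$ and the total pull $V$ of the other points on $z$ satisfies $\|V\|<k$, then $z$ is the unique geometric median.*

*Proof.* By convexity, moving from $z$ to $z+v$ increases the objective by at least $k\|v\|-\langle V,v\rangle$. This is positive for $v\ne0$. ∎
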